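\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\QEDB}{\hfill$\square$}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\RR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{Minimax Universal Coding of Forest Sources\\ with Missing Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the minimax redundancy of coding $n$ samples of $p$ finite-valued variables whose distribution factorizes over a forest, when an arbitrary set of the values is missing. Let $d(t)$ be the dimension of the family of marginals on those sets of variables that are observed together at least $t$ times. We prove that the total redundancy is $\frac12\int_1^\infty d(t)\,dt/t$, up to a remainder that is bounded independently of $n$ and of the missing positions. For a common alphabet of fixed size, the remainder is $O(p\log p)$. One code attains the bound for every forest and every individual data frame. This strengthens a theorem of Suzuki (2018), which has no converse and uses a benchmark that can exceed the entropy of the observed values by a factor of order $p$. For a common alphabet, the observation counts of sets of at most three variables determine the answer, whereas those of at most two do not. We also give closed forms for binary forests and for chains.
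\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{orests} are among the few graphical models that can be both learned and evaluated quickly \cite{cl,lauritzen}, which makes them natural models for compressing tables. In practice, many tables have empty cells.

We study a data frame whose rows are $n$ independent samples of $X=(X_1,\dots,X_p)$. In row $k$, only the variables in a set $S_k\subseteq V:=\{1,\dots,p\}$ are observed. The encoder and the decoder know the \emph{mask} $y=(S_1,\dots,S_n)$, but neither the forest nor its parameters. Let
$$n(S):=\#\{k: S\subseteq S_k\},$$
and write $n(i)$ and $n(i,j)$ when $S$ has one or two elements. We ask by how much the expected code length must exceed the entropy of the observed values. We call this excess the redundancy; division by $n$ gives its per-sample version.

The closest earlier result is Theorem 2 of Suzuki \cite{suzuki}. There the mask is random and stationary ergodic, and $r(i)$ and $r(i,j)$ are the probabilities that a variable and a pair are observed. With $H(i)$ and $I(i,j)$ denoting entropy and mutual information, the benchmark per row is
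\begin{equation}\label{H0}
H_0:=\sum_{i}r(i)H(i)-\max_{E\ {\rm a\ forest}}\sum_{\{i,j\}\in E}r(i,j)I(i,j).
\end{equation}
The theorem bounds the excess over $nH_0$ of a code built on the Chow-Liu algorithm by $\Lambda^0_E(y)+O(1)$. Here $E$ attains the maximum in (\ref{H0}), and\footnote{The statement in \cite{suzuki} has a minus sign between the two sums. The derivation that precedes it gives the plus sign used here.}
\begin{equation}\label{L0}
\Lambda^0_E(y):=\sum_{i}\frac{\alpha(i)-1}{2}\log^+ n(i)+\sum_{\{i,j\}\in E}\frac{(\alpha(i)-1)(\alpha(j)-1)}{2}\log^+ n(i,j),
\end{equation}
where $\alpha(i)$ is the alphabet size of $X_i$ and $\log^+m:=\log\max\{m,1\}$. Although $H_0$ is called a conditional entropy in \cite{suzuki}, it ignores the dependence that passes through a missing variable. Measured from the actual entropy, the redundancy of that code can be linear in $n$ (Example \ref{ex2}).

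For a fixed regular family of dimension $d$, the redundancy $\frac d2\log n+O(1)$ is classical \cite{rissanen84,cb,rissanen96}. When the same variables are hidden in every row, Geiger, Heckerman, and Meek \cite{ghm} proposed taking a Jacobian rank for $d$, and Zhang and Ko\v cka \cite{zk} studied this rank for trees. Such models are singular, and their Bayes measures need not have the classical expansion \cite{yw,zwiernik}. More recent work gives sample complexities for complete data \cite{dp,bgpv,bgjsv} and for Ising trees observed at their leaves \cite{cddk}. In all of these results the rows are identically distributed. A general mask has up to $2^p$ kinds of rows, whose numbers can have very different orders of magnitude. To our knowledge, the minimax redundancy has not been determined in this setting.

Our approach is to assign a dimension $d(t)$ to every sample size $t$. We prove that the minimax redundancy is $\frac12\int_1^\infty d(t)\,dt/t$ up to an explicit remainder. The result is not asymptotic. It assumes nothing about the mask, and the upper bound includes boundary and singular parameters.

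Several of the tools are known. The code is a mixture over forests, as in \cite{ryabko}, of Shtarkov's normalized maximum likelihood codes \cite{shtarkov}. We count sign patterns in the manner of Warren \cite{warren} and recover hidden vertices by the spectral argument of Chang \cite{chang}. The converse follows the principle that accurate estimation forces redundancy \cite{rissanen84,tjw}, combined with a variant of Mahler's bound for integer polynomials \cite{mahler}.

Section II defines and evaluates the dimension. Section III proves the coding theorem and its converse. Section IV compares the result with \cite{suzuki} and gives a polynomial-time code for masks in which every pair is frequent. Section V lists open problems, and the appendices contain the remaining proofs.

\section{Forest Dimension for Incomplete Data}

Let $p\ge2$, and let $X_i$ take values in $\{0,\dots,\alpha(i)-1\}$ with $\alpha(i)\ge 2$. Put $\alpha:=\max_i\alpha(i)$. We speak of a \emph{common alphabet} if $\alpha(i)=\alpha$ for all $i$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

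Given a forest $(V,E)$, root each component at its smallest vertex. The parameter $\theta$ lists $P(X_r=b)$ for each root $r$, and $P(X_v=b\mid X_u=a)$ for each vertex $v$ with parent $u$, in both cases for $b\ne0$. It ranges over a product of simplices $\Theta_E$, with interior $\Theta_E^\circ$ and dimension
$$D=D_E:=\sum_i(\alpha(i)-1)+\sum_{\{i,j\}\in E}(\alpha(i)-1)(\alpha(j)-1),\qquad p\le D\le \alpha^2p.$$
We write $P_S$ for the table of probabilities of $X_S=(X_i)_{i\in S}$, and regard $P_i$ as a row vector and $P_{ij}$ as a matrix. Every entry of $P_S$ is a polynomial in $\theta$ with integer coefficients and degree at most $p$, and is positive on $\Theta_E^\circ$.

For real $t\ge1$, let $F_t$ be the subfield of $\QQ(\theta)$ generated by the entries of all $P_S$ with $n(S)\ge t$. Let $d(t)$ be its transcendence degree over $\QQ$. By the Jacobian criterion, $d(t)$ is the generic rank of the Jacobian matrix of these entries. We define
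\begin{equation}\label{Lambda}
\Lambda_E(y):=\frac12\int_1^\infty d(t)\,\frac{dt}{t}.
\end{equation}

This integral can be evaluated as in Kruskal's algorithm. In a finite matroid whose elements have nonnegative integer weights $m_e$,
\begin{equation}\label{greedy}
\max_{B\ {\rm independent}}\ \sum_{e\in B}\log^+m_e=\int_1^\infty{\rm rank}\{e:m_e\ge t\}\,\frac{dt}{t}.
\end{equation}
Indeed, the sum equals $\int_1^\infty\#\{e\in B:m_e\ge t\}\,dt/t$. The count is at most the rank, and the greedy choice of $B$ gives equality for all $t$. We mostly apply (\ref{greedy}) to algebraic independence over $\QQ$. If each entry of $P_S$ has weight $n(S)$, then both sides equal $2\Lambda_E(y)$.

\begin{prop}\label{compare}\rm
For every forest and mask, $\Lambda_E^0(y)\le\Lambda_E(y)\le\frac D2\log n$.
\end{prop}
{\it Proof of Proposition \ref{compare}}: Consider $P(X_i=a)$ for $i\in V$ and $P(X_i=a,X_j=b)$ for $\{i,j\}\in E$, with $a,b\neq0$. These $D$ polynomials generate $\QQ(\theta)$, so they are algebraically independent, and (\ref{greedy}) gives the first inequality. The second holds because $d(t)\le D$, and $d(t)=0$ for $t>n$. \QEDB

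We next identify the missing variables whose parameters are visible in a row. The \emph{branches} at $v$ are the pieces into which the component of $v$ falls when $v$ is deleted. Let $\bar S$ consist of $S$ and all vertices at which at least three branches meet $S$. Part (b) of the following lemma is an algebraic form of Chang's argument \cite{chang}.

\begin{lemma}\label{closure}\rm
(a) On $\Theta_E^\circ$, the table $P_{\bar S}$ factorizes over a rooted forest on $\bar S$ that depends only on $E$ and $S$.

(b) Assume a common alphabet, and let $u,v\in\bar S$, possibly equal. Then the entries of $P_{\{u,v\}}$ are algebraic over the field generated by the $P_T$ with $T\subseteq S$ and $|T|\le3$.
\end{lemma}
{\it Proof of Lemma \ref{closure}}: (a) Different components are independent, and any vertex of a component may serve as its root. In a component that meets $S$, take the smallest subtree that contains its vertices in $S$, and root it at one of them. This subtree contains all vertices of $\bar S$ in the component, and its other vertices have degree two in it. Summing over those vertices multiplies consecutive transition matrices.

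(b) Let $K$ be the field of elements of $\QQ(\theta)$ that are algebraic over the stated field. For $v,i$ in one component, put $M_{vi}:=(P(X_i=b\mid X_v=a))_{a,b}$. At the parameter $\theta^*$ for which the roots are uniform and each child copies its parent, $M_{vi}=\Id$. Hence $M_{vi}$ is invertible over $\QQ(\theta)$.

Let $v\in\bar S\setminus S$, and let $i\in S$ be in the same component. Choose $j,k\in S$ such that $i,j,k$ lie in three different branches at $v$. Put $\mu_a:=\EE[X_k\mid X_v=a]$ and $W:=(\EE[X_k1\{X_i=b,X_j=c\}])_{b,c}$. Conditional independence given $X_v$ yields
$$P_{ij}=M_{vi}^{\top}\diag(P_v)M_{vj},\qquad W=M_{vi}^{\top}\diag(\mu)\diag(P_v)M_{vj}.$$
Therefore $WP_{ij}^{-1}=M_{vi}^{\top}\diag(\mu)(M_{vi}^{\top})^{-1}$. This matrix has entries in $K$, so its eigenvalues $\mu_a$ lie in $K$. They are distinct, since $\mu_a=a$ at $\theta^*$. Row $a$ of $M_{vi}$ is the only eigenvector for $\mu_a$ whose entries sum to one. It is thus the unique solution of a linear system over $K$, and $M_{vi}$ has entries in $K$.

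Now let $u\in\bar S$. Take $i=u$ if $u\in S$, and otherwise any $i\in S$ in the same component. Then $P_u=P_iM_{ui}^{-1}$ has entries in $K$. This settles the cases in which $u=v$ or $u,v$ lie in different components. In the remaining case, if $u\notin S$, choose $i$ in a branch at $u$ that does not contain $v$. Choose $j$ for $v$ in the same way. Then $P_{ij}=M_{ui}^{\top}P_{uv}M_{vj}$, so $P_{uv}$ has entries in $K$. \QEDB

\begin{prop}\label{triples}\rm
For a common alphabet, $d(t)$ is unchanged if only sets of at most three variables are used to generate $F_t$. Thus $\Lambda_E(y)$ depends on the mask only through the counts $n(T)$ with $|T|\le3$.
\end{prop}
{\it Proof of Proposition \ref{triples}}: If $n(S)\ge t$, then $n(T)\ge t$ for all $T\subseteq S$. By Lemma \ref{closure}(a), $P_S$ is a rational function of the $P_{\{u,v\}}$ with $u,v\in\bar S$. Now apply Lemma \ref{closure}(b). \QEDB

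In two cases the algebra disappears altogether. Let $\chi_{ij}\in\{0,1\}^E$ indicate the edges on the path from $i$ to $j$, with $\chi_{ij}=0$ if there is no path. For pairs of leaves, the matroid of these vectors was studied by Dress, Huber, and Steel \cite{dhs}. Put
$$\bar n(v):=\max\{n(T): |T|\le3,\ v\in\bar T\}.$$

\begin{prop}\label{closed}\rm
(a) If all variables are binary, then
$$\Lambda_E(y)=\frac12\sum_{v}\log^+\bar n(v)+\frac12\max_B\sum_{\{i,j\}\in B}\log^+n(i,j),$$
where $B$ ranges over the sets of pairs whose vectors $\chi_{ij}$ are linearly independent over $\QQ$.

(b) If $E$ is the chain $1-2-\cdots-p$ and the alphabet is common, then
$$\Lambda_E(y)=\frac{\alpha-1}{2}\sum_i\log^+n(i)+\frac{(\alpha-1)^2}{2}\max_{E'}\sum_{\{i,j\}\in E'}\log^+n(i,j),$$
where $E'$ ranges over all forests on $V$.
\end{prop}
{\it Proof of Proposition \ref{closed}}: (a) Let $\pi_v:=P(X_v=1)$, and let $\rho_{ij}$ be the correlation coefficient of $X_i$ and $X_j$. Then $\rho_{ij}^2$ is a rational function of $P_{ij}$, and $P_{ij}$ is algebraic over $\QQ(\pi_i,\pi_j,\rho_{ij}^2)$. Hence $\theta$ is algebraic over the $D$ functions $\pi_v$ $(v\in V)$ and $\rho_e^2$ $(e\in E)$, which must therefore be algebraically independent. A function of a binary variable is affine, so correlations multiply along paths.

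Let $F_t'$ be generated by the $\pi_v$ with $\bar n(v)\ge t$ and the $\rho_{ij}^2$ with $n(i,j)\ge t$. These generators are algebraic over $F_t$ by Lemma \ref{closure}(b). Conversely, let $|T|\le3$ and $n(T)\ge t$. Either $\bar T=T$, or $T=\{i,j,k\}$ and $\bar T$ has one more vertex $v$. In the latter case $\rho_{iv}^4=\rho_{ij}^2\rho_{ik}^2/\rho_{jk}^2$, and likewise for $j$ and $k$. In both cases Lemma \ref{closure}(a) shows that $P_T$ is algebraic over $F_t'$. By Proposition \ref{triples}, $F_t'$ has transcendence degree $d(t)$. The transcendence degree of a set of monomials in independent variables is the rank of their exponent vectors, so
$$d(t)=\#\{v:\bar n(v)\ge t\}+{\rm rank}\{\chi_{ij}:n(i,j)\ge t\}.$$
The formula follows from (\ref{greedy}).

(b) Here $\bar S=S$. Put $G_i:=M_{1i}$, so that $P_i=P_1G_i$, and $M_{ij}=G_i^{-1}G_j$ for $i<j$. Let $\Gamma_t$ be the graph with vertices $\{i:n(i)\ge t\}$ and edges $\{\{i,j\}:n(i,j)\ge t\}$. By Lemma \ref{closure}(a), $F_t$ is generated by the $P_i$ on its vertices and the $G_i^{-1}G_j$ on its edges.

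By multiplying and inverting, we may replace the generators of a component with $s$ vertices by $P_c$ and the $s-1$ matrices $G_c^{-1}G_v$, where $c$ is its smallest vertex and $v$ ranges over the others. All rows sum to one, so we omit column $0$. This leaves $(\alpha-1)s+(\alpha-1)^2(s-1)$ entries.

These entries, over all components, are algebraically independent. To see this, adjoin $P_1$ if it is absent, the $G_v$ for $v\ne1$ outside $\Gamma_t$, and all rows but one of each $G_c$ with $c\neq1$, again without column $0$. We now have exactly $D$ entries. They generate $\QQ(\theta)$, because the omitted row of $G_c$ is recovered from $P_c=P_1G_c$. Thus $d(t)$ is $\alpha-1$ times the number of vertices of $\Gamma_t$, plus $(\alpha-1)^2$ times the number of edges in a spanning forest of $\Gamma_t$. Apply (\ref{greedy}) once more. \QEDB

\begin{example}\label{ex1}\rm
Consider a binary star with leaves $1,2,3$ and center $4$. Let $y$ have $N$ rows of each of the types $\{1,2\}$, $\{1,3\}$, $\{2,3\}$, $\emptyset$. Let $y'$ have $N$ rows of each of the types $\{1,2,3\}$, $\{1\}$, $\{2\}$, $\{3\}$. The two masks have the same $n$, $n(i)$, and $n(i,j)$, but
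$$\Lambda_E(y)=3\log N+O(1),\qquad \Lambda_E(y')=\tfrac72\log N+O(1).$$
Hence Proposition \ref{triples} fails with two in place of three. For both masks, (\ref{L0}) is at most $\frac52\log N+O(1)$, whichever forest is inserted.
\end{example}

\section{Universal Coding for Arbitrary Masks}

Let $z$ denote the observed values, and let $P_\theta^y(z):=\prod_kP_{S_k}(x_{k,S_k})$ be their probability. We identify a code with a distribution $Q$ on these data frames, which changes lengths by at most one bit. Its redundancy is the Kullback-Leibler divergence $\KL(P_\theta^y\|Q)$.

We need one estimate for each direction. The \emph{Shtarkov sum} of a family of distributions $\{R_\theta\}$ on a finite set is $\sum_w\sup_\theta R_\theta(w)$. The first estimate bounds this sum for coins whose biases are algebraically related and which are tossed different numbers of times.

\begin{prop}\label{coins}\rm
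For $l=1,\dots,L$, let $\phi_l=g_l/h_l$, where $g_l,h_l\in\QQ[\theta]$ have degree at most $p$ and $0<g_l<h_l$ on $\Theta_E^\circ$. Toss a coin of bias $\phi_l(\theta)$ exactly $m_l\ge1$ times, all tosses being independent. The Shtarkov sum $\Sigma$ of this family, with $\theta\in\Theta_E^\circ$, satisfies
$$\log\Sigma\le\frac12\max_B\sum_{l\in B}\log m_l+CD\log(DL),$$
where $B$ ranges over the sets for which $(\phi_l)_{l\in B}$ is algebraically independent.
\end{prop}

The second estimate turns algebraic independence into a quantitative converse.

\begin{prop}\label{converse}\rm
Let $\theta=\theta(\xi)$ be a birational change of coordinates over $\QQ$ that maps an axis-parallel cube of side $\delta\le1$ into $\Theta_E^\circ$. Let $f_1,\dots,f_d$ be algebraically independent, where $f_j$ is an entry of $P_{T_j}$ and $n(T_j)\ge1$. Suppose that $f_j=g_j/h_j$, where $g_j,h_j\in\mathbb Z[\xi]$ have degree at most $\kappa$ and $0<|h_j|\le1$ on the cube. If $\xi$ is uniform on the cube, then every code $Q$ satisfies
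$$\EE\,\KL(P^y_{\theta(\xi)}\|Q)\ge\frac12\sum_{j=1}^d\log n(T_j)-6\kappa d\log\frac{2e}{\delta}.$$
\end{prop}

Appendices A and B prove these propositions. We define the remainder
$$\Delta_E:=\begin{cases}\alpha D_E\log(\alpha p)&\text{for a common alphabet},\\ pD_E\log\alpha&\text{otherwise}.\end{cases}$$
For fixed $\alpha$, it is $O(p\log p)$ in the first case and $O(p^2)$ in the second. We can now state the main result.

\begin{theorem}\label{main}\rm
There is an absolute constant $C$ with the following properties.
\begin{enumerate}
\item For every $n\ge 1$ and every mask $y$, there is a code $Q^*$ such that, for all forests $E$, all $\theta\in\Theta_E$, and all data frames $z$,
$$-\log Q^*(z)\le-\log P_\theta^y(z)+\Lambda_E(y)+C\Delta_E.$$
\item For every forest $E$, there is a prior $w_E$ on $\Theta_E^\circ$ such that, for all $n\ge1$, all masks $y$, and all codes $Q$,
$$\int\KL(P_\theta^y\|Q)\,w_E(d\theta)\ge\Lambda_E(y)-C\Delta_E.$$
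\end{enumerate}
In particular,
$$\Big|\min_Q\max_{\theta\in\Theta_E}\KL(P_\theta^y\|Q)-\Lambda_E(y)\Big|\le C\Delta_E,$$
and the minimax redundancy of the class of all forests is within $C\max_E\Delta_E$ of $\max_E\Lambda_E(y)$.
\end{theorem}

{\it Proof of Theorem \ref{main}, part 1}: Let $\Sigma_E$ be the Shtarkov sum of $\{P_\theta^y:\theta\in\Theta_E\}$. Let $Q^*$ be the average, over all forests, of the distributions $\max_\theta P_\theta^y(z)/\Sigma_E$. There are at most $p^p$ forests, and $p\log p\le\Delta_E$. It therefore suffices to prove
\begin{equation}\label{sht}
\log\Sigma_E\le\Lambda_E(y)+C\Delta_E.
\end{equation}
We may assume that some value is observed and, by continuity, restrict $\theta$ to $\Theta_E^\circ$.

If $z$ is a function of $w$ that does not depend on $\theta$, then the Shtarkov sum for $z$ is at most that for $w$, since a supremum of sums is at most the sum of the suprema. We shall generate $z$ from coin tosses. A draw from a positive distribution $(q_1,\dots,q_s)$ is a function of one toss of each of the coins with biases
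$$q_a/(q_a+\dots+q_s),\qquad a=1,\dots,s-1:$$
return the index of the first head, or $s$ if there is none. We call these the coins of the distribution. Coins that are never tossed are discarded below.

\emph{Arbitrary alphabets.} Give row $k$ one toss of each coin of $P_{S_k}$. There are $L\le(1+\alpha)^p$ coins in all, and they satisfy the conditions of Proposition \ref{coins}. A coin of $P_S$ is tossed at most $n(S)$ times, so the bias of any coin with $m_l\ge t$ lies in $F_t$. By (\ref{greedy}), $\frac12\max_B\sum_{l\in B}\log m_l\le\Lambda_E(y)$. Since $\log(DL)\le Cp\log\alpha$, we obtain (\ref{sht}) with remainder $CpD\log\alpha$.

\emph{Common alphabet.} We reduce the number of coins by also generating some missing values. For all $v\in\bar S_k$, give row $k$ one toss of each coin of $P_v$. For all distinct $u,v\in\bar S_k$ and all $a$, give it one toss of each coin of $P(X_v=\cdot\mid X_u=a)$. By Lemma \ref{closure}(a), these tosses generate $X_{\bar S_k}$, and hence $X_{S_k}$. There are now only $L\le\alpha^2p^2$ coins. Each bias is a ratio of sums of entries of some $P_{\{u,v\}}$, possibly with $u=v$, so Proposition \ref{coins} applies with
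$$m_l=\#\{k:u,v\in\bar S_k\}.$$

If $u,v\in\bar S_k$, then $u,v\in\bar T$ for some nonempty $T\subseteq S_k$ with $|T|\le6$. The set $V$ has at most $p^6$ nonempty subsets of at most six elements. Consequently, if $m_l\ge p^6t$ with $t\ge1$, then some $T$ satisfies $u,v\in\bar T$ and $n(T)\ge t$. By Lemma \ref{closure}(b), $\phi_l$ is then algebraic over $F_t$. The rank of $\{\phi_l:m_l\ge s\}$ is therefore at most $d(s/p^6)$ for $s\ge p^6$, and it is always at most $D$. From (\ref{greedy}),
$$\frac12\max_B\sum_{l\in B}\log m_l\le\Lambda_E(y)+3D\log p.$$
This proves (\ref{sht}), even with the smaller remainder $CD\log(\alpha p)$. \QEDB

{\it Proof of Theorem \ref{main}, part 2}: We may assume that $\Lambda_E(y)>0$. By (\ref{greedy}), there are algebraically independent entries $f_j$ of tables $P_{T_j}$, $j=1,\dots,d$, with $d\le D$, $n(T_j)\ge1$, and $\frac12\sum_j\log n(T_j)=\Lambda_E(y)$. It remains to find a cube for Proposition \ref{converse} that does not depend on the mask.

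\emph{Arbitrary alphabets.} Take $\xi=\theta$, the cube $[\frac1{2\alpha},\frac1\alpha]^D$, $h_j=1$, and $\kappa=p$. The loss is at most $6pD\log(4e\alpha)$, as required.

\emph{Common alphabet.} By Proposition \ref{triples}, we may take $|T_j|\le3$. We choose coordinates in which the degree of $f_j$ does not grow with the lengths of paths. For a vertex $v$ in the component with root $r$, put $G_v:=M_{rv}$, so that $G_r=\Id$. Let $\xi$ list the entries outside column $0$ of $P_r$ for the roots and of $G_v$ for the other vertices. Whenever $u$ is an ancestor of $v$,
\begin{equation}\label{gauge}
M_{uv}=G_u^{-1}G_v=\frac{{\rm adj}(G_u)\,G_v}{\det G_u}.
\end{equation}
In particular, the change of coordinates is birational over $\QQ$.

Let $U$ be the matrix with all entries $1/\alpha$, and put $\lambda:=1-1/p$ and $M^0:=\lambda\Id+(1-\lambda)U$. The cube has side $\delta:=1/(40\alpha^2p)$. At its center, every $P_r$ is uniform, and for a vertex $v$ of depth $k$ the matrix $G_v$ equals
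$$G_v^0:=(M^0)^k=\lambda^k\Id+(1-\lambda^k)U.$$
Let $\|\cdot\|$ be the maximum absolute row sum. We have $(G_v^0)^{-1}=\lambda^{-k}\Id+(1-\lambda^{-k})U$, and $\lambda^{-k}\le e$ because $k\le p-1$. Hence $\|(G_v^0)^{-1}\|\le2e-1<5$. On the cube, $\|G_v-G_v^0\|\le\alpha\delta\le1/10$, so $G_v$ is invertible and $\|G_v^{-1}\|\le10$. If $u$ is the parent of $v$, then
$$\|G_u^{-1}G_v-M^0\|=\big\|G_u^{-1}\{(G_v-G_v^0)-(G_u-G_u^0)M^0\}\big\|\le20\alpha\delta=\frac1{2\alpha p}.$$
The entries of $M^0$ are at least $1/(\alpha p)$. Thus $G_u^{-1}G_v$ is positive, and its rows sum to one. Each $P_r$ is positive too, so the cube is mapped into $\Theta_E^\circ$. Each $G_v$ is then an invertible stochastic matrix, which gives $0<|\det G_v|\le1$.

To bound the degrees, enlarge $T_j$ by the roots of the components that it meets and by the lowest common ancestors of its pairs. Three vertices have at most two distinct such ancestors, so the enlarged set has at most three roots and five other vertices. Its joint probability is a product of one entry of $P_r$ for each root and one entry of (\ref{gauge}) for each other vertex $v$, where $u$ is the nearest proper ancestor of $v$ in the set. Summing over the added vertices gives $f_j=g_j/h_j$ with integer coefficients, where $h_j$ is a product of at most five determinants and $\deg g_j\le5\alpha+3$. Proposition \ref{converse} therefore applies with $\kappa=7\alpha$. The loss is at most $42\alpha D\log(80e\alpha^2p)\le C\Delta_E$. \QEDB

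The arguments for arbitrary alphabets also apply to Bayesian networks. Their marginals are integer polynomials of degree at most $p$ on a product of simplices, $p\le D\le\alpha^p$, and there are at most $2^{p^2}$ graphs. Nothing else about the graph was used, so Theorem \ref{main} holds for them with remainder $CpD\log\alpha$.

For binary forests, the order $p\log p$ of the remainder in part 1 cannot be reduced, even for expected lengths. Appendix D proves the following.

\begin{prop}\label{sharp}\rm
For binary variables and complete data, every sequence of codes $Q_n$ satisfies
$$\liminf_{n\to\infty}\ \max_{E,\theta}\{\KL(P_\theta^y\|Q_n)-\Lambda_E(y)\}\ge p\log p-Cp.$$
\end{prop}

\section{Universal Coding for Random and Dense Masks}

Let the mask $Y$ be random and independent of the samples, with any distribution, and let $Z$ be the observed values. Averaging part 1 of Theorem \ref{main} shows that the length $\ell^*$ of our code satisfies
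\begin{equation}\label{random}
\frac{\EE\ell^*}{n}-\frac{H(Z\mid Y)}{n}\le\frac{\EE\Lambda_E(Y)}{n}+\frac{C\Delta_E}{n}.
\end{equation}
Because $w_E$ does not depend on the mask, part 2 can be averaged as well. For any code, some $\theta\in\Theta_E$ makes the left side at least $(\EE\Lambda_E(Y)-C\Delta_E)/n$.

To compare (\ref{random}) with \cite{suzuki}, recall the Chow-Liu identity \cite{cl}. For a forest $E'$ and a set $S$, the quantity
\begin{equation}\label{clid}
\sum_{i\in S}H(i)-\sum_{\{i,j\}\in E',\ i,j\in S}I(i,j)-H(X_S)
\end{equation}
is the divergence from $P_S$ to its approximation on the subforest induced by $S$. It is therefore nonnegative, and averaging over a stationary mask gives $H(Z\mid Y)/n\le H_0$. The gap can be large.

\begin{example}\label{ex2}\rm
Let $X_1=\dots=X_p$ be one fair bit, and erase each value independently with probability $1/2$. Then
$$H_0=\Big(\frac p2-\frac{p-1}4\Big)\log2=\frac{p+1}{4}\log2,\qquad \frac{H(Z\mid Y)}{n}=(1-2^{-p})\log2.$$
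As $n\to\infty$, the code of \cite{suzuki} spends $(p+1)/4$ bits per row, while $Q^*$ spends less than one. By continuity, nearly the same gap occurs for nearby strictly positive distributions.
\end{example}

The code of \cite{suzuki} runs in polynomial time, and we do not claim this for $Q^*$. Suppose, however, that the mask is \emph{dense}: $n(i,j)\ge\beta n$ for all pairs, with a fixed $\beta>0$. Then $\Lambda_E(y)=\frac D2\log n+O(1)$ by Proposition \ref{compare}, and a two-part code of the usual kind \cite{rissanen84} reaches this value. Appendix C gives the construction.

\begin{prop}\label{fast}\rm
There is a code, with encoding and decoding time polynomial in $n$, $p$, and $\alpha$, whose redundancy on dense masks is at most $\Lambda_E(y)+O(1)$ for every forest $E$ and every $\theta\in\Theta_E^\circ$. The $O(1)$ term may depend on the source and on $\beta$.
\end{prop}

\section{Concluding Remarks}

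We have determined the cost of not knowing a forest distribution under an arbitrary pattern of missing values. Two conclusions follow.
\begin{enumerate}
\item Each algebraically independent marginal probability costs half the logarithm of the number of rows in which it can be seen, and the probabilities are selected greedily.
\item Variables that are never observed can still contribute to the cost. For this reason, no function of $n$, $n(i)$, and $n(i,j)$ gives the minimax redundancy up to a constant.
\end{enumerate}

We do not know whether the remainder is $O(p\log p)$ for bounded but unequal alphabets. It is also open for which masks the uniform bound of Theorem \ref{main} can be attained in polynomial time. Learning general hidden Markov models is at least as hard as learning parity with noise \cite{mr}, which suggests that some restriction is needed.

\section*{Appendix A: Proof of Proposition \ref{coins}}

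We divide $\Theta_E^\circ$ into cells with bounded Shtarkov sums, and then count the cells.

Let $R_\phi$ be the distribution of $m$ tosses of one coin of bias $\phi$, and put $\psi(\phi):=2\arcsin\sqrt\phi\in[0,\pi]$. The Fisher information is $m/(\phi(1-\phi))=m\psi'(\phi)^2$. By the Cauchy-Schwarz inequality,
\begin{equation}\label{onecoin}
\sum_w\sup_{a\le\phi\le b}R_\phi(w)\le1+\int_a^b\sum_w|\partial_\phi R_\phi(w)|\,d\phi\le1+\sqrt m\,\{\psi(b)-\psi(a)\}.
\end{equation}

For each $l$, divide $[0,1]$ into $\lceil\pi L\sqrt{m_l}\rceil$ intervals of equal $\psi$-length. This uses at most $\pi L\sqrt{m_l}$ interior cut points. Perturb them so that every interval has $\psi$-length at most $2/(L\sqrt{m_l})$ and all cut points, over all $l$, are algebraically independent over $\QQ$. This is possible because each successive choice must avoid only countably many numbers.

To each cut point $\gamma$ of coin $l$, attach the polynomial $q_\gamma:=g_l-\gamma h_l$. A \emph{cell} is a nonempty set of the form $\{\theta\in\Theta_E^\circ:{\rm sign}\,q_\gamma(\theta)=\sigma_\gamma\text{ for all }\gamma\}$, where $\sigma_\gamma\in\{-1,0,1\}$. On a cell, each bias stays in one of its intervals. By (\ref{onecoin}) and independence, the Shtarkov sum of the cell is at most $(1+2/L)^L\le e^2$. Hence $\Sigma$ is at most $e^2$ times the number of cells.

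For a set $A$ of cut points, let $\mathcal Z_A:=\{\theta\in\Theta_E^\circ:q_\gamma(\theta)=0\text{ for all }\gamma\in A\}$. Given the sign vector $\sigma$ of a cell, consider the relatively closed set
$$\mathcal W:=\{\theta\in\Theta_E^\circ:{\rm sign}\,q_\gamma(\theta)\in\{0,\sigma_\gamma\}\text{ for all }\gamma\}.$$
Choose $\theta_0\in\mathcal W$ such that $A:=\{\gamma:q_\gamma(\theta_0)=0\}$ is maximal under inclusion. Let $\mathcal Z$ be the connected component of $\mathcal Z_A$ that contains $\theta_0$. By maximality, at every point of $\mathcal Z\cap\mathcal W$, each $q_\gamma$ with $\gamma\notin A$ is nonzero and has sign $\sigma_\gamma$. Thus $\mathcal Z\cap\mathcal W$ is open as well as closed in $\mathcal Z$, and so it equals $\mathcal Z$. It follows that the pair $(A,\mathcal Z)$ determines $\sigma$ outside $A$. Each pair therefore arises from at most $3^{|A|}$ cells.

Suppose that $\mathcal Z_A\ne\emptyset$. Since $h_l>0$, the set $A$ contains at most one cut point of each coin. The biases of the coins involved are algebraically independent: a relation among them, evaluated at a point of $\mathcal Z_A$, would be a relation among the cut points. In particular, $|A|\le D$, and the number of such sets $A$ is at most
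$$(L+1)^D(\pi L)^D\max_B\prod_{l\in B}\sqrt{m_l}.$$

It remains to count the components of $\mathcal Z_A$. We use the following result.

\begin{lemma}[Milnor \cite{milnor}]\label{milnor}\rm
The common zero set in $\RR^s$ of finitely many real polynomials of degree at most $k$ has at most $k(2k-1)^{s-1}$ connected components.
\end{lemma}

The set $\Theta_E^\circ$ is defined by the positivity of at most $2D$ affine functions. Let $\omega$ be their product. Since $\Theta_E^\circ$ is open and closed in $\{\omega\ne0\}$, the components of $\mathcal Z_A$ correspond to distinct components of
$$\{(\theta,\tau)\in\RR^{D+1}:\tau\omega(\theta)=1,\ q_\gamma(\theta)=0\text{ for all }\gamma\in A\}.$$
All degrees are at most $2D+1$, because $p\le D$. By Lemma \ref{milnor}, there are at most $(4D+2)^{D+1}$ components. Altogether,
$$\Sigma\le e^2(4D+2)^{D+1}\{3\pi L(L+1)\}^D\max_B\prod_{l\in B}\sqrt{m_l},$$
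and the proposition follows by taking logarithms. \QEDB

\section*{Appendix B: Proof of Proposition \ref{converse}}

We first show that an integer polynomial cannot be too small on average.

\begin{lemma}\label{mahler}\rm
If $g\in\mathbb Z[\xi]$ is nonzero and has total degree at most $k$, and $\xi$ is uniform on an axis-parallel cube of side $\delta\le1$, then $\EE\log|g(\xi)|\ge-k\log(2e/\delta)$.
\end{lemma}
{\it Proof of Lemma \ref{mahler}}: For every complex $\zeta$, we have $\Pr(|\xi_1-\zeta|\le s)\le2s/\delta$, so $\EE\log|\xi_1-\zeta|\ge-\log(2e/\delta)$. Regard $g$ as a polynomial of degree $k_1$ in $\xi_1$, with leading coefficient $g_1$. Factoring it for fixed values of the other coordinates gives
$$\EE\log|g|\ge\EE\log|g_1|-k_1\log(2e/\delta).$$
Here $g_1$ is a nonzero integer polynomial in fewer variables, of degree at most $k-k_1$. Induction ends at a nonzero integer, whose absolute value is at least one. \QEDB

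Put $f:=(f_1,\dots,f_d)$ and $N_j:=n(T_j)$. By the Jacobian criterion, there are $d$ coordinates $\xi'$ of $\xi$ such that $J:=\det(\partial f/\partial\xi')$ is not identically zero. Then $J\prod_jh_j^2$ is a nonzero integer polynomial of degree at most $2\kappa d$. Since $|h_j|\le1$, Lemma \ref{mahler} gives
\begin{equation}\label{jac}
\EE\log|J|\ge-2\kappa d\log(2e/\delta).
\end{equation}

Fix the other coordinates and a point $s\in\RR^d$. A solution $\xi'$ of $f=s$ in the cube with $J\ne0$ is a nondegenerate solution of the $d$ equations $g_j-s_jh_j=0$. By B\'ezout's theorem, there are at most $\kappa^d$ such solutions. The change of variables formula with multiplicities now shows that, for every probability density $\varphi$ on $\RR^d$,
\begin{equation}\label{area}
\EE\big[\delta^d|J(\xi)|\,\varphi(f(\xi))\big]\le\kappa^d.
\end{equation}

Given $\xi$, draw $Z$ from $P^y_{\theta(\xi)}$. Let $\hat f_j(Z)$ be the relative frequency of the event that defines $f_j$ among the $N_j$ rows that contain $T_j$. Then $\EE(\hat f_j-f_j)^2\le1/(4N_j)$. Let $\varphi_z$ be the normal density with mean $\hat f(z)$ and covariance $\diag(1/N_j)$. Although the $\hat f_j$ may be dependent,
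\begin{equation}\label{gauss}
\EE\log\varphi_Z(f(\xi))\ge\frac12\sum_j\log\frac{N_j}{2\pi}-\frac d8\ge\frac12\sum_j\log N_j-2d.
\end{equation}

We may assume that $Q$ is positive, since otherwise the divergence is infinite. Applying (\ref{area}) to each $\varphi_z$ gives
$$\EE\Big[\frac{Q(Z)}{P^y_{\theta(\xi)}(Z)}\,\delta^d|J|\,\varphi_Z(f)\Big]=\sum_zQ(z)\,\EE\big[\delta^d|J|\,\varphi_z(f)\big]\le\kappa^d.$$
By Jensen's inequality,
\begin{equation}\label{jensen}
\EE\,\KL(P^y_{\theta(\xi)}\|Q)\ge\EE\log\varphi_Z(f)+\EE\log|J|+d\log\delta-d\log\kappa.
\end{equation}
Insert (\ref{jac}) and (\ref{gauss}), and note that $2+\log(1/\delta)+\log\kappa\le4\kappa\log(2e/\delta)$. \QEDB

\section*{Appendix C: Proof of Proposition \ref{fast}}

As in \cite{suzuki}, the encoder estimates each $P_{ij}$ from the rows that contain both variables. It runs Kruskal's algorithm on the pairs whose empirical mutual information exceeds $n^{-1/4}$, with these values as weights. It estimates the parameters of the resulting forest by relative frequencies and rounds them down to multiples of $1/\lceil\sqrt n\rceil$, obtaining $\tilde\theta$. It sends the forest and $\tilde\theta$, followed by an arithmetic code for $z$ under $P^y_{\tilde\theta}$. The required conditional probabilities are computed in polynomial time by the sum-product algorithm. If this description is undefined, or is longer than a plain list of the observed values, the encoder sends the list. One bit signals the choice.

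We show that the redundancy is at most $\frac D2\log n+O(1)$. Deleting edges with $I(i,j)=0$ preserves the distribution and lowers $D$, so we assume that $E$ has none. Let $\mathcal G$ be the event that all relative frequencies of single variables and pairs are within $n^{-2/5}$ of their means. By Hoeffding's inequality, $\Pr(\mathcal G^c)=O(1/n)$. The length is always $O(n)$, so $\mathcal G^c$ contributes at most $O(1)$.

On $\mathcal G$, each mutual information is estimated with error $O(n^{-2/5})$, because the distribution is positive. For large $n$, the selected forest therefore maximizes the sum of the true $I(i,j)$ and has no edge with $I(i,j)=0$. By (\ref{clid}) with $S=V$, the distribution factorizes over it. A positive distribution has a smallest graph with respect to which it is Markov \cite{lauritzen}. Both $E$ and the selected forest contain this graph. Any further edge of either forest would join two of its components, and would have zero mutual information. Hence the selected forest is $E$.

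On $\mathcal G$, the first part of the description thus has length $\frac D2\log n+O(1)$. Put $\mathcal L(\theta):=\log P_\theta^y(Z)$. Its second derivatives are $O(n)$ near the true parameter, so on $\mathcal G$,
$$\mathcal L(\theta)-\mathcal L(\tilde\theta)\le|\nabla\mathcal L(\theta)|\,|\tilde\theta-\theta|+O(n)\,|\tilde\theta-\theta|^2.$$
The gradient is a sum of $n$ independent bounded vectors of mean zero, so $\EE|\nabla\mathcal L(\theta)|^2=O(n)$. Also, $\EE[|\tilde\theta-\theta|^21_{\mathcal G}]=O(1/n)$. By the Cauchy-Schwarz inequality, the second part adds at most $O(1)$ to the redundancy. \QEDB

\section*{Appendix D: Proof of Proposition \ref{sharp}}

Draw $E$ uniformly from the $p^{p-2}$ spanning trees, and draw $\theta$ uniformly from $[\frac14,\frac12]^D$, where $D=2p-1$. By Proposition \ref{compare}, $\Lambda_E(y)=\frac D2\log n$.

For fixed $E$, let $f$ list $P(X_r=1)$ for the root and $P(X_u=a,X_v=1)$, $a=0,1$, for each vertex $v$ with parent $u$. The map $\theta\mapsto f$ is injective. If parents are listed before children, its Jacobian matrix is triangular with diagonal entries at least $1/4$. Thus (\ref{area}) holds with right side $1$, and (\ref{jensen}) holds without its last term. Taking $Q$ to be the mixture over $\theta$, we obtain $I(\theta;Z\mid E)\ge\frac D2\log n-Cp$.

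Almost surely, every edge has positive mutual information. By Appendix C, $E$ can then be recovered from $Z$ with probability tending to one, and Fano's inequality gives $I(E;Z)\to(p-2)\log p$. Finally, the average redundancy of any code is at least $I(E,\theta;Z)=I(E;Z)+I(\theta;Z\mid E)$. \QEDB

\end{document}
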